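\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}
\newtheorem*{Thm*}{Theorem}
\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cP{\mathcal{P}}
\def\cI{\mathcal{I}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cU{\mathcal{U}}
\def\BD{B^\top\nabla}
\def\eps{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Potential Games for Law-Dependent Dynamics:\\ A Lie Bracket Criterion on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Minimizers of a mean field control problem are Nash equilibria of a potential game when the law enters only the costs. We determine when this persists if the law also enters the drift, the volatility and the jumps. We require that one running cost, depending on the present distribution and feedback of the population, work for every horizon, initial law and terminal cost. The setting is the torus, with smooth coefficients, nondegenerate idiosyncratic noise, additive common noise, and bounded controls that enter the drift linearly at quadratic cost. If the control vector fields are bracket generating, such a running cost always exists. If their brackets span the fibers of a product of tori, and the fiber variable drives the base through a nondegenerate drift, it exists exactly when the population exerts no externality on the motion in the base. We also characterize when the cost can be Wasserstein continuous (without jumps, for independent control fields) and what a terminal tax adds (without common noise).
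\end{abstract}

\section{Introduction}

Potential mean field games (MFGs) go back to Lasry \& Lions \cite{LL}, who observed that the equilibrium system of certain games is the optimality condition of a mean field control (MFC) problem. H\"ofer \& Soner \cite{HS} use this relation in the opposite direction. Starting from an MFC problem, they charge each agent for her marginal effect on the costs of the others, and prove that minimizers are Nash equilibria of the resulting game. The charge is explicit and does not look ahead.

When the law enters the dynamics, an agent also affects the motion of the others. The price of this effect is an adjoint variable, which depends on the future. Nevertheless, \cite[Section 3.4]{HS} finds an explicit game when the control can absorb the effect of the law on the drift. We ask \emph{which law-dependent dynamics admit such a game}. In the setting described below, the answer is governed by the Lie brackets of the control vector fields. The reason is that the actions of a population reveal more about the adjoint variable than the action of one agent does, because they can be differentiated across the population.

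\subsection{MFC, MFG and Main Results}

Let a Brownian motion $W$ and a Poisson measure $N$ be the idiosyncratic noise, and let $W^0$ be the common noise. Given an $\R^k$-valued control $\alpha$ and a measure flow $\mu$, let $Y=Y^{\alpha,\mu}\in\T^n$ solve
\begin{equation}\label{eq:state}
\d Y_t=\big(b(Y_t,\mu_t)+B(Y_t)\alpha_t\big)\d t+\sigma(Y_t,\mu_t)\,\d W_t+\int_E\lambda(Y_{t-},\mu_t,\zeta)\,N(\d t,\d\zeta)+\sigma^0\,\d W^0_t
\end{equation}
with $Y_0=X_0$. We write $X^\alpha$ for the McKean--Vlasov solution, in which $\mu_t$ is the conditional law $\mu^\alpha_t$ of $X^\alpha_t$ given $W^0$. The MFC problem is to minimize
\begin{equation}\label{eq:J}
J(\alpha):=\E\Big[\int_0^T\Big(\tfrac12|\alpha_t|^2+F(\mu^\alpha_t)\Big)\d t+G(\mu^\alpha_T)\Big].
\end{equation}
In the game, the population has distribution $\mu_t$ and uses a feedback $\phi_t(\cdot)$. An agent with state $Y=Y^{\alpha,\mu}$ minimizes
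\begin{equation}\label{eq:Jg}
J_g(\alpha;\mu,\phi):=\E\Big[\int_0^T f(Y_t,\alpha_t;\mu_t,\phi_t)\,\d t+\delta G(\mu_T)(Y_T)\Big],
\end{equation}
where $\delta$ is the linear derivative. For $t>0$, the pair $(\mu_t,\phi_t)$ carries the same information as the joint law of states and controls, so this is an MFG of controls. We say that $f$ \emph{implements} the control problem if, for all $T$, $X_0$ and $G$, every minimizer of $J$ is a Nash equilibrium. Some uniformity of this kind is needed, as otherwise $f$ could simply encode the solution.

With $A:=\sigma\sigma^\top$, the idiosyncratic generator and the associated \emph{externality} are
\begin{align*}
L_\mu u(x)&:=b\cdot\nabla u(x)+\tfrac12A:\nabla^2u(x)+\int_E\big(u(x+\lambda)-u(x)\big)\,\mathsf n(\d\zeta),\\
K_\mu u(y)&:=\int_{\T^n}\Big(\delta b(y)\cdot\nabla u(x)+\tfrac12\delta A(y):\nabla^2u(x)+\int_E\delta\lambda(y)\cdot\nabla u(x+\lambda)\,\mathsf n(\d\zeta)\Big)\mu(\d x).
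\end{align*}
Here $\mathsf n$ is the jump measure, and the coefficients are evaluated at $(x,\mu)$. Thus $K_\mu u(y)$ is the marginal effect of an agent at $y$ on the rate of change of the average of $u$ over the others. We split the state as $x=(x',x'')$, where $x'$ collects the directions spanned by the columns of $B$ and their Lie brackets.

\begin{Thm*}
Suppose that the data are smooth, $\sigma$ is invertible, controls are bounded, and the splitting satisfies Assumption \ref{asm:geo}. Then a continuous running cost implements the control problem if and only if $K_\mu\theta$ is constant for every $\mu$ and every smooth function $\theta$ of $x''$. In particular, such a cost always exists when the columns of $B$ are bracket generating.
\end{Thm*}

The precise statement is Theorem \ref{thm:main}. The cost is explicit, and all equilibria of its game are stationary points of $J$. Theorems \ref{thm:wass} and \ref{thm:term} give exact criteria for a smaller and a larger class of games. Without jumps and common noise, and for $B$ of rank $k$, the three results read as follows.

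\begin{center}
\begin{tabular}{l|l}
Costs permitted in the game & Where the law may enter the generator\\ \hline
Wasserstein continuous running cost & only in the drift, along the range of $B$\\
Running cost that reads the feedback & anywhere except in the coefficients of $x''$\\
Running and terminal taxes that read it & also there, through the law of $x''$
\end{tabular}
\end{center}

\noindent
Common and idiosyncratic volatility behave differently. Theorem \ref{thm:common} shows that no tax independent of $F$ can account for a law-dependent common covariance, even if $B$ is the identity.

\subsection{Context and Earlier Results}

For law-independent dynamics, potential games are studied in \cite{LL,BC,Gr,HS}, and incentives leading from equilibrium to optimum in \cite{CDDL}. Tolls computed from current behavior appear for static games in Sandholm \cite{Sa}. Cardaliaguet \& Rainer \cite{CR} characterize games that are efficient without any tax by a vanishing externality in the costs, and our criterion has a similar form.

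For law-dependent dynamics, the planner's optimality system and its extra term $K_\mu u$ are classical \cite{BFY,LP}. This system can be read as an MFG system \cite[Section 6.2.5]{CD}, but the running cost then contains the unknown adjoint variable. Amato, Cannerozzi \& Ferrari \cite[Remark 3.2]{ACF} point out that this does not give a self-contained game.

The closest result to ours is \cite[Section 3.4]{HS}. It allows path dependence, which we do not, but the law and the control must enter a single coefficient. Its stated hypothesis is a left inverse for that coefficient. The proof also uses it as a right inverse, and Section \ref{ssec:wass} shows that a left inverse alone is not enough. The corrected hypothesis is the matching condition of robust control \cite{CL}, which is the first line of the table. We are not aware of earlier necessary conditions, or of explicit games beyond the matched case. Brackets enter by the mechanism behind the Chow--Rashevskii theorem, which Khesin \& Lee \cite{KL} use to transport measures.

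Sections \ref{sec:setting} and \ref{sec:main} give the setting and the statements. The main theorem is proved in Section \ref{sec:proof}, its variants in Section \ref{sec:discuss}, and examples follow in Section \ref{sec:ex}. Section \ref{sec:opt} establishes the optimality system in the form that we need.

\section{Notation and Setting}\label{sec:setting}

Let $\T^n=(\R/2\pi\mathbb Z)^n$, let $\cP$ be the compact space of probability measures on $\T^n$ with the $1$-Wasserstein metric $\mathbf d$, and put $\la u,\mu\ra=\int u\,\d\mu$. Spaces of $C^\infty$ functions carry their usual metrizable topology, in which bounded sets are relatively compact. The linear derivative is defined by
$$
\Phi(m)-\Phi(\mu)=\int_0^1\la\delta\Phi(\mu+s(m-\mu)),m-\mu\ra\,\d s .
$$
It is unique up to an additive function of $\mu$, and the choice is immaterial. A function $\Phi(x,\mu)$ is \emph{smooth} if it has linear derivatives of all orders, and it and these derivatives have jointly continuous space derivatives of all orders. Smooth functions are Lipschitz in $\mathbf d$, with first-order Taylor remainder $O(\mathbf d^2)$. The word ``constant'' refers to the space variable only.

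\subsection{Probabilistic Structures}

On a filtered space $(\Omega,(\mathcal F_t),\mathbb P)$ with the usual conditions, $W$ and $W^0$ are $n$-dimensional Brownian motions. The Poisson measure $N$ has intensity $\d t\,\mathsf n(\d\zeta)$, where $\mathsf n$ is a finite measure on a compact metric space $E$. The three noises are independent and adapted, and their joint increments after time $t$ are independent of $\mathcal F_t$. We assume that $\mathcal F_0$ supports a uniform variable, so $X_0$ can have any law.

Let $(\cG_t)$ be the filtration of $W^0$ and $\cG=\cG_\infty$. Then $W$ and $N$ remain Brownian and Poisson in the filtration $(\mathcal F_t\vee\cG)$. We use three kinds of processes.
\begin{itemize}
\item A \emph{control} is a bounded $(\mathcal F_t)$-progressive process in $\R^k$. No common bound is imposed. We write $\|\alpha\|_2^2=\E\int_0^T|\alpha_t|^2\d t$.
\item A \emph{flow} is a continuous $(\cG_t)$-adapted process in $\cP$.
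\item A \emph{field} is a $(\cG_t)$-progressive process with values in a bounded subset of $C^\infty(\T^n)$ or $C^\infty(\T^n;\R^k)$.
\end{itemize}
When there is no common noise, $W^0$ is removed, and flows and fields are deterministic.

\subsection{Controlled State Process}

The following two assumptions are in force throughout.

\begin{Asm}\label{asm:reg}
The functions $b,B,\sigma,\lambda,F,G$ are smooth, and $\lambda$ and its derivatives are jointly continuous in all variables including $\zeta$. The $n\times n$ matrix $\sigma(x,\mu)$ is invertible, and $\sigma^0$ is a fixed matrix.
\end{Asm}

Write $\T^n=\T^{n'}\times\T^{n''}$, where $n''=0$ is allowed. Let $b''$, $\lambda''$ and $A''$ be the components and the diagonal block that belong to $x''$. A bar denotes the average over $x'$.

\begin{Asm}\label{asm:geo}
{\rm(a)} The columns $B_1,\dots,B_k$ of $B$ have zero $x''$-component. Together with their iterated Lie brackets, they span $\R^{n'}\times\{0\}$ at every point.

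{\rm(b)} $A''$ and $\lambda''$ do not depend on $x'$, and the matrix
$\Gamma:=\overline{(b''-\overline{b''})\otimes(b''-\overline{b''})}$
is invertible for all $(x'',\mu)$.
\end{Asm}

Part (b) says that an agent can influence $x''$ through $x'$, as a velocity drives a position. It is void when $n''=0$. By part (a), the space of first integrals
$$
\cI:=\{\theta\in C^\infty(\T^n):\BD\theta=0\}
$$
consists of the smooth functions of $x''$. Define $P_\mu:C^\infty(\T^n)\to\cI$ by
$$
P_\mu u:=(\Delta'')^{-1}\mathrm{div}''\big(\Gamma^{-1}\,\overline{(b''-\overline{b''})\,u}\big),
$$
with $P_\mu=0$ if $n''=0$. For $\theta\in\cI$, part (b) gives $L_\mu\theta-(b''-\overline{b''})\cdot\nabla''\theta\in\cI$. Hence
\begin{equation}\label{eq:P}
P_\mu\theta=0,\qquad P_\mu L_\mu\theta-\theta\ \text{ is constant},\qquad\theta\in\cI .
\end{equation}

The coefficients are Lipschitz, so $Y^{\alpha,\mu}$ and $X^\alpha$ exist and are unique, and $\mu^\alpha$ is a flow. We lift states to $\R^n$ when we take differences. Suppose that $\alpha_t=\phi_t(X^\alpha_t)$, where $\phi$ is $(\mathcal F_t)$-progressive, bounded and uniformly Lipschitz in $x$. The choice $\phi_t\equiv\alpha_t$ is allowed. The inequalities of Minkowski and Gr\"onwall give, for every control $\beta$,
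\begin{equation}\label{eq:stab}
\|\mathbf d(\mu^\beta_t,\mu^\alpha_t)\|_{L^2}\le\|X^\beta_t-X^\alpha_t\|_{L^2}\le C\int_0^t\|\beta_s-\phi_s(X^\beta_s)\|_{L^2}\,\d s,
\end{equation}
with $C$ independent of $\beta$.

Put $Z_t:=\int_0^t\sigma^0\d W^0_s$. Given $\cG$ and the absence of jumps, $Y^{\alpha,\mu}-Z$ has bounded drift and uniformly elliptic diffusion. By Girsanov's theorem and the support theorem \cite[Section I.8]{Ba}, it lies in any given ball at time $t>0$ with positive probability. Thus the conditional law of $Y^{\alpha,\mu}_t$ has \emph{full support} almost surely.

\section{Main Result}\label{sec:main}

\subsection{The Game of Controls}

A \emph{running cost} is a continuous map $(\mu,\phi)\mapsto f(\cdot,\cdot\,;\mu,\phi)$ from $\cP\times C^\infty(\T^n;\R^k)$ to $C^\infty(\T^n\times\R^k)$. A \emph{tax} is a running cost $\tau(x;\mu,\phi)$ that does not depend on the agent's control.

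\begin{Def}{\rm
A control $\alpha$ is a \emph{Nash equilibrium} if $\alpha_t=\phi_t(X^\alpha_t)$ for a field $\phi$, and $\alpha$ minimizes $J_g(\cdot\,;\mu^\alpha,\phi)$. Given the dynamics and $F$, a running cost \emph{implements} the control problem if, for all $T$, $X_0$ and smooth $G$, every minimizer of $J$ is a Nash equilibrium.}
\end{Def}

By full support, $\phi$ is determined almost everywhere by $\alpha$. We call $\alpha$ \emph{stationary} if there is $C$ such that $J(\beta)\ge J(\alpha)-C\|\beta-\alpha\|_2^2$ for all controls $\beta$.

\subsection{The Criterion}

\begin{Thm}\label{thm:main}
Under Assumptions \ref{asm:reg} and \ref{asm:geo}, the following are equivalent.
\begin{itemize}
\item[(i)] Some running cost implements the control problem.
\item[(ii)] $K_\mu\theta$ is constant for all $\mu\in\cP$ and $\theta\in\cI$.
\item[(iii)] There is a tax $\tau$ such that $\tau(\cdot\,;\mu,-\BD w)-K_\mu w$ is constant for all $\mu\in\cP$ and $w\in C^\infty(\T^n)$.
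\end{itemize}
For any tax as in (iii), the running cost
\begin{equation}\label{eq:f}
f(x,a;\mu,\phi)=\tfrac12|a|^2+\delta F(\mu)(x)+\tau(x;\mu,\phi)
\end{equation}
implements the control problem, and all Nash equilibria of its game are stationary. If $\lambda=0$, these conditions hold if and only if $b''$ and $A''$ do not depend on $\mu$.
\end{Thm}

Assumption \ref{asm:geo}(b) is needed only for (i)$\Rightarrow$(ii). That implication uses only linear terminal costs and short horizons, for which we prove that minimizers exist. We do not claim their existence in general.

\begin{Cor}\label{cor}
Suppose that Assumption \ref{asm:reg} holds and that $B_1,\dots,B_k$ are bracket generating on $\T^n$. Then a cost of the form \eqref{eq:f} implements the control problem, however $b$, $\sigma$ and $\lambda$ depend on the law.
\end{Cor}

Indeed, $\cI$ then consists of the constants, which $K_\mu$ annihilates.

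\subsection{Other Classes of Games}

A running cost is \emph{Wasserstein continuous} if it equals $\bar f(\cdot,\cdot,\nu)$ with $\nu=(\mathrm{id},\phi)_\sharp\mu$, for a continuous map $\bar f$ from the Wasserstein space $\cP_2(\T^n\times\R^k)$ to $C^\infty(\T^n\times\R^k)$.

\begin{Thm}\label{thm:wass}
Suppose that Assumptions \ref{asm:reg} and \ref{asm:geo} hold, $\lambda=0$, and $B$ has rank $k$ everywhere. A Wasserstein continuous running cost implements the control problem if and only if $A$ does not depend on $\mu$ and $b(x,\mu)-b(x,m)\in\mathrm{Range}\,B(x)$ for all $x,\mu,m$.
\end{Thm}

The terminal cost in \eqref{eq:Jg} is the marginal one, as in \cite{HS}, and this convention matters. In the next result we add a tax $\kappa(Y_T;\mu_T,\phi_T)$ to it. Equilibrium feedbacks are then required to be continuous in time, so that $\phi_T$ is defined.

\begin{Thm}\label{thm:term}
Suppose that Assumptions \ref{asm:reg} and \ref{asm:geo} hold and that there is no common noise. There are taxes $\tau,\kappa$ such that \eqref{eq:f} and the terminal cost $\delta G+\kappa$ implement the control problem if and only if $K_\mu\cI\subset\cI$ for all $\mu$. If $\lambda=0$, this holds if and only if $b''$ and $A''$ depend on $\mu$ only through its $x''$-marginal.
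\end{Thm}

In the last result, the terminal cost is again $\delta G$, but the correction must serve all $F$ at once.

\begin{Thm}\label{thm:common}
Suppose that Assumptions \ref{asm:reg} and \ref{asm:geo} hold, except that $\sigma^0$ in \eqref{eq:state} is a smooth function $\sigma^0(\mu_t)$. If there is a running cost $\tau$ such that $\frac12|a|^2+\delta F+\tau$ implements the control problem for every smooth $F$, then $\Sigma:=\sigma^0(\sigma^0)^\top$ does not depend on $\mu$.
\end{Thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

An optimal feedback has the form $-\BD u$, and charging $K_\mu u$ makes it an equilibrium. The feedback determines $u$ modulo $\cI$, which gives sufficiency. For necessity, we show that any implementing cost must charge $K_\mu u$.

\subsection{Preliminaries}

Let $\mu$ be a flow, $r$ a field, and $g$ a $\cG_T$-measurable variable in a bounded subset of $C^\infty(\T^n)$. Without common noise, a \emph{value field} for $(\mu,r,g)$ is a field solving
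\begin{equation}\label{eq:hjb}
-\partial_tu_t-L_{\mu_t}u_t+\tfrac12|\BD u_t|^2=r_t,\qquad u_T=g .
\end{equation}
The general definition is in Section \ref{sec:opt}, where we show that for every control $\beta$ and $Y=Y^{\beta,\mu}$,
\begin{equation}\label{eq:ver}
\E\Big[\int_0^T\big(\tfrac12|\beta_t|^2+r_t(Y_t)\big)\d t+g(Y_T)\Big]=\E\,u_0(X_0)+\tfrac12\E\int_0^T|\beta_t+\BD u_t(Y_t)|^2\d t .
\end{equation}
A control $\alpha$ with flow $\mu=\mu^\alpha$ is \emph{extremal} if $\alpha_t=-\BD u_t(X^\alpha_t)$, where $u$ is a value field for $(\mu,r,\delta G(\mu_T))$ and $r_t-\delta F(\mu_t)-K_{\mu_t}u_t$ is constant. The following facts are proved in Section \ref{sec:opt}.

\begin{Prop}\label{prop}
\begin{itemize}
\item[(a)] Every minimizer of $J$ is extremal, with $r=\delta F(\mu)+K_\mu u$.
\item[(b)] Every extremal control is stationary.
\item[(c)] Let $G=\la w,\cdot\ra$ with $w\in C^\infty(\T^n)$. For all small $T$ there is a minimizer as in (a) with $\|u_t-w\|_{C^l}\le C_l\sqrt T$ for all $l$ and $t$.
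\item[(d)] If a feedback field $\phi$ minimizes the left side of \eqref{eq:ver}, then $\phi=-\BD u$ for a value field $u$ of $(\mu,r,g)$.
\end{itemize}
\end{Prop}

The next lemma recovers $u$ from the feedback.

\begin{Lem}\label{lem:E}
There is a continuous linear map $\cE:C^\infty(\T^n;\R^k)\to C^\infty(\T^n)$ with $\cE(-\BD u)=u-\bar u$.
\end{Lem}

\begin{proof}
Regard vector fields as derivations. Since $[V,V']u=V(V'u)-V'(Vu)$, induction shows that every iterated bracket $V$ of the $B_i$ satisfies $Vu=\mathcal D_V(\BD u)$ for a differential operator $\mathcal D_V$. By Assumption \ref{asm:geo}(a) and a partition of unity, each $\partial/\partial x'_i$ is a finite combination of such fields with smooth coefficients. Hence $\nabla'u=\mathcal D(\BD u)$ for a differential operator $\mathcal D$. Take $\cE=-(\Delta')^{-1}\mathrm{div}'\,\mathcal D$, where $(\Delta')^{-1}$ inverts the Laplacian in $x'$ on functions of zero $x'$-average.
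\end{proof}

The next lemma is the main step for necessity. It says that a perturbation of the agent's cost which never changes her decision is trivial along the feedback. We state it with an abstract parameter because it is used again in Section \ref{ssec:common}. Its proof allows $\sigma^0=\sigma^0(\mu_t)$.

\begin{Lem}\label{lem:id}
Let $j\mapsto(\mu^j,\phi^j,q^j)$ be a continuous map from a metric space $\Xi$ to $\cP\times C^\infty(\T^n;\R^k)\times C^\infty(\T^n\times\R^k)$, such that $\mu^j$ has full support for a dense set of $j$. Suppose that for every $j$ and all small $T$ there is a $(\cG_t)$-progressive process $(j_t)_{t\le T}$ with these properties.
\begin{itemize}
\item It stays in a compact set independent of $T$, and $\sup_{t\le T}\E\,\mathrm{dist}(j_t,j)\to0$ as $T\to0$.
\item $\mu_t:=\mu^{j_t}$ is a flow, and for $X_0\sim\mu^j$ the feedback $\phi_t:=\phi^{j_t}$ minimizes
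\begin{equation}\label{eq:red}
\beta\mapsto\E\int_0^T\Big(\tfrac12|\beta_t-\phi_t(Y_t)|^2+q^{j_t}(Y_t,\beta_t)\Big)\d t,\qquad Y=Y^{\beta,\mu}.
\end{equation}
\end{itemize}
Then, for every $j$, we have $\nabla_aq^j(x,\phi^j(x))=0$ for all $x$, and $D^j(x):=q^j(x,\phi^j(x))$ is constant.
\end{Lem}

\begin{proof}
Fix $j$ such that $\mu^j$ has full support, and a bounded measurable $\eta:\T^n\to\R^k$. Let $Y^\eps$ be the state under the control $\phi_t(Y^\eps_t)+\eps\eta(X_0)$, and put $Y=Y^0$. The coefficients are smooth with bounded derivatives, so $Y^\eps_t$ has an $L^2$-derivative $\dot Y_t$ at $\eps=0$. It solves the linearized equation with source $B(Y_t)\eta(X_0)$ and $\dot Y_0=0$. Therefore
\begin{equation}\label{eq:Ydot}
\|\dot Y_t-t\,B(X_0)\eta(X_0)\|_{L^2}\le Ct^{3/2}.
\end{equation}
Minimality at $\eps=0$ gives
\begin{equation}\label{eq:foc}
\int_0^T\E\big[\nabla_aq^{j_t}(Y_t,\phi_t(Y_t))\cdot\eta(X_0)+\nabla D^{j_t}(Y_t)\cdot\dot Y_t\big]\d t=0 .
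\end{equation}
We examine this identity at three orders in $T$. Each step gives an identity $\mu^j$-almost everywhere, since $\eta$ is arbitrary. By continuity and density it then holds for all $x$ and \emph{all} $j\in\Xi$, so it can be used at $j_t$ in the next step.

\emph{Step 1.} Dividing \eqref{eq:foc} by $T$ and letting $T\to0$ yields $\nabla_aq^j(x,\phi^j(x))=0$.

\emph{Step 2.} The first term of \eqref{eq:foc} now vanishes identically. Dividing by $T^2$ and using \eqref{eq:Ydot} yields $\BD D^j=0$, that is, $D^j\in\cI$.

\emph{Step 3.} For $s\le t$, the function $\theta_{s,t}:=D^{j_t}(\cdot+Z_t-Z_s)$ is $\cG$-measurable and belongs to $\cI$. Apply It\^o's formula in the filtration $(\mathcal F_s\vee\cG)$ to $s\mapsto D^{j_t}(Y^\eps_s-Z_s+Z_t)$. The control term vanishes because $\BD\theta_{s,t}=0$, so
$$
\E D^{j_t}(Y^\eps_t)=\E D^{j_t}(X_0+Z_t)+\int_0^t\E\,(L_{\mu_s}\theta_{s,t})(Y^\eps_s)\,\d s .
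$$
We differentiate at $\eps=0$ and use \eqref{eq:Ydot} to obtain
$$
\E\big[\nabla D^{j_t}(Y_t)\cdot\dot Y_t\big]=\frac{t^2}2\Big(\E\big[\BD(L_{\mu^j}D^j)(X_0)\cdot\eta(X_0)\big]+o(1)\Big),
$$
uniformly in $t\le T$ as $T\to0$. Dividing \eqref{eq:foc} by $T^3$ yields $L_{\mu^j}D^j\in\cI$. By \eqref{eq:P}, $D^j$ is constant.
\end{proof}

The last lemma turns conditions on $K_\mu$ into conditions on the coefficients.

\begin{Lem}\label{lem:loc}
Let $\lambda=0$, fix $y,\tilde y\in\T^n$, and write $[\Phi]:=\delta\Phi(x,\mu)(y)-\delta\Phi(x,\mu)(\tilde y)$.
\begin{itemize}
\item[(a)] If $K_\mu\theta(y)=K_\mu\theta(\tilde y)$ for all $\mu$ and $\theta\in\cI$, then $[b'']=0$ and $[A'']=0$ for all $(x,\mu)$.
\item[(b)] If $K_\mu w(y)=K_\mu w(\tilde y)$ whenever $\BD w$ vanishes on the support of $\mu$, then $[b]\in\mathrm{Range}\,B(x)$ and $[A]=0$ for all $(x,\mu)$.
\end{itemize}
\end{Lem}

\begin{proof}
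Fix $x$. By continuity, it suffices to treat finitely supported $\mu$ with an atom at $x$. In (a) we may assume that $n''\ge1$ and that the atoms have distinct $x''$-coordinates. A test function that vanishes near the other atoms gives
$$
[b]\cdot\nabla w(x)+\tfrac12[A]:\nabla^2w(x)=0 .
$$
In (a), $w=\theta$ has arbitrary first and second derivatives in $x''$. In (b), $\nabla^2w(x)$ is an arbitrary symmetric matrix and $\nabla w(x)$ is arbitrary in $\ker B(x)^\top$.
\end{proof}

\subsection{Completion of the Proof}

\emph{(ii)$\Rightarrow$(iii).} Since $\bar w\in\cI$, Lemma \ref{lem:E} shows that we may take
$$
\tau(\cdot\,;\mu,\phi):=K_\mu(\cE\phi).
$$

\emph{(iii)$\Rightarrow$(i).} Let $f$ be given by \eqref{eq:f}, and let $\alpha$ be a minimizer. Take $u,r$ from Proposition \ref{prop}(a), and put $\mu=\mu^\alpha$ and $\phi=-\BD u$. By (iii), $\delta F(\mu_t)+\tau(\cdot\,;\mu_t,\phi_t)$ differs from $r_t$ by a constant. By \eqref{eq:ver}, $J_g(\beta;\mu,\phi)$ equals $\frac12\E\int_0^T|\beta_t-\phi_t(Y_t)|^2\d t$ plus a term independent of $\beta$. Since $Y^{\alpha,\mu}=X^\alpha$, it is minimized by $\alpha$.

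Conversely, let $\alpha$ be an equilibrium with flow $\mu$ and feedback $\phi$. Proposition \ref{prop}(d), with $r=\delta F(\mu)+\tau(\cdot\,;\mu,\phi)$, gives $\phi=-\BD u$. By (iii), $\alpha$ is extremal, and hence stationary.

\emph{(i)$\Rightarrow$(ii).} Let $f$ implement the problem, and put $\tau:=f-\frac12|a|^2-\delta F$, which may depend on $a$. For $j=(\mu,w)\in\Xi:=\cP\times C^\infty(\T^n)$, set
$$
\mu^j:=\mu,\qquad\phi^j:=-\BD w,\qquad q^j(x,a):=\tau(x,a;\mu,\phi^j)-K_\mu w(x).
$$
Take the minimizer of Proposition \ref{prop}(c) for $X_0\sim\mu$ and $G=\la w,\cdot\ra$, and let $j_t:=(\mu_t,u_t)$. The estimate in (c), together with $\E\,\mathbf d(\mu_t,\mu)\le C\sqrt T$, gives the first hypothesis of Lemma \ref{lem:id}. By \eqref{eq:ver}, $J_g$ equals \eqref{eq:red} plus a term independent of $\beta$. The minimizer is an equilibrium, so the second hypothesis holds too. Thus, for all $\mu,w$ and $\phi=-\BD w$,
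\begin{equation}\label{eq:pigou}
\nabla_a\tau(x,\phi(x);\mu,\phi)=0,\qquad x\mapsto\tau(x,\phi(x);\mu,\phi)-K_\mu w(x)\ \text{ is constant}.
\end{equation}
The choices $w=\theta\in\cI$ and $w=0$ both give $\phi=0$. Subtracting the two identities proves (ii).

Finally, let $\lambda=0$. If (ii) holds, Lemma \ref{lem:loc}(a) shows that $\delta b''$ and $\delta A''$ are constant in $y$, so $b''$ and $A''$ do not depend on $\mu$. The converse is immediate from the definition of $K_\mu$. \hfill$\Box$

\section{Discussion and Special Cases}\label{sec:discuss}

\subsection{Wasserstein Continuous Costs}\label{ssec:wass}

\begin{proof}[Proof of Theorem \ref{thm:wass}]
Let $f$ be Wasserstein continuous and implement the problem. Suppose that $\phi=-\BD w$ vanishes on the support of $\mu$. All pairs $(\mu,s\phi)$ with $s\in[0,1]$ then give the same law $\nu$. The first identity of \eqref{eq:pigou}, applied to $sw$, shows that $\tau(x,s\phi(x);\nu)$ does not depend on $s$. The second, applied to $w$ and $0$, shows that $K_\mu w$ is constant. We conclude by Lemma \ref{lem:loc}(b), integrating the linear derivatives along segments in $\cP$.

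Conversely, the rank assumption lets us write $b(x,\mu)=b_0(x)+B(x)c(x,\mu)$ with $c$ smooth. The tax
$$
\tau(y;\nu)=-\int a\cdot\delta c(x,\mu)(y)\,\nu(\d x,\d a)
$$
is Wasserstein continuous and satisfies Theorem \ref{thm:main}(iii).
\end{proof}

This is the tax of \cite[Section 3.4]{HS}. To see that a left inverse of the drift does not suffice for that formula, consider on $\R^2$ the problem
$$
\d X^1_t=\alpha_t\,\d t,\qquad\d X^2_t=(X^1_t+\E X^1_t)\,\d t,\qquad J(\alpha)=\E\Big[\tfrac12\int_0^T\alpha_t^2\,\d t+X^2_T\Big].
$$
The first coordinate of the drift recovers the control without reference to the law, so the formula in \cite{HS} adds no tax. The planner chooses $\alpha_t=-2(T-t)$, whereas the untaxed agent chooses $-(T-t)$.

\subsection{A Terminal Tax}

\begin{proof}[Proof of Theorem \ref{thm:term}]
\emph{Necessity.} Take the minimizer of Proposition \ref{prop}(c) for $X_0\sim\mu$ and $G=\la w,\cdot\ra$, with value field $u$ and $\phi=-\BD u$. It is an equilibrium. By Proposition \ref{prop}(d), we also have $\phi=-\BD\tilde u$, where $\tilde u$ solves \eqref{eq:hjb} with $r=\delta F+\tau$ and $g=w+\kappa$. Thus $\theta_t:=\tilde u_t-u_t$ lies in the closed subspace $\cI$, and so does
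$$
-\partial_t\theta_t=L_{\mu_t}\theta_t+\tau(\cdot\,;\mu_t,\phi_t)-K_{\mu_t}u_t .
$$
The right side is continuous in $t$. We evaluate it at $t=T$ and let $T\to0$ to get
$$
L_\mu\kappa(\cdot\,;\mu,-\BD w)+\tau(\cdot\,;\mu,-\BD w)-K_\mu w\in\cI .
$$
Comparing $w\in\cI$ with $w=0$ gives $K_\mu\cI\subset\cI$.

\emph{Sufficiency.} The unobserved part of $u$ appears in the time derivative of the feedback, and we remove it by integrating by parts in time. Put $Q_\mu:=K_\mu P_\mu$. By hypothesis and \eqref{eq:P}, $Q_\mu$ takes values in $\cI$, and
\begin{equation}\label{eq:Q}
Q_\mu\theta=0,\qquad Q_\mu K_\mu\theta=0,\qquad Q_\mu L_\mu\theta=K_\mu\theta,\qquad\theta\in\cI .
\end{equation}
Let $\dot Q_{\mu,\phi}$ be the operator obtained by applying $L_\mu+\phi\cdot\BD$ to $\delta Q_\mu(y)$ in the variable $y$ and integrating against $\mu$. It vanishes on $\cI$. By the Fokker--Planck equation, it equals $\frac{\d}{\d t}Q_{\mu_t}$ along a flow driven by the feedback $\phi$. Define
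$$
S(\mu,\phi,w):=K_\mu w+L_\mu Q_\mu w+\dot Q_{\mu,\phi}w+Q_\mu\big(\tfrac12|\phi|^2-L_\mu w-\delta F(\mu)-K_\mu w\big).
$$
By \eqref{eq:Q}, $S$ is unchanged when an element of $\cI$ is added to $w$. We take the taxes
$$
\tau:=S(\mu,\phi,\cE\phi),\qquad\kappa:=-Q_\mu\cE\phi .
$$
For a minimizer, let $u$ be as in Proposition \ref{prop}(a), and put $\phi=-\BD u$ and $M_t:=Q_{\mu_t}u_t\in\cI$. Along its flow, \eqref{eq:hjb} gives
$$
\tau=S(\mu_t,\phi_t,u_t)=K_{\mu_t}u_t+L_{\mu_t}M_t+\partial_tM_t,\qquad\kappa=-M_T .
$$
Hence $u-M$ solves \eqref{eq:hjb} with $r=\delta F+\tau$ and $g=\delta G+\kappa$, and $-\BD(u-M)=\phi$. By \eqref{eq:ver}, the minimizer is an equilibrium.

For $\lambda=0$, the last assertion follows from Lemma \ref{lem:loc}(a) applied to points with $y''=\tilde y''$.
\end{proof}

\subsection{Law-Dependent Common Volatility}\label{ssec:common}

Here the price of the externality involves the second derivative of the planner's value, which the feedback does not reveal. We produce explicit minimizers by prescribing the value function and solving for $F$, as in \cite[Section 6.2]{HS}.

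\begin{proof}[Proof of Theorem \ref{thm:common}]
Fix $\chi\in C^\infty(\T^n)$. Put $c=\la\chi,\mu\ra$, $e=\la\nabla\chi,\mu\ra$, $\widehat L_\mu=L_\mu+\frac12\Sigma(\mu):\nabla^2$ and $\phi^\mu=-c\,\BD\chi$. Take
$$
G(\mu):=\tfrac12c^2,\qquad F(\mu):=\tfrac12c^2\la|\BD\chi|^2,\mu\ra-c\,\la\widehat L_\mu\chi,\mu\ra-\tfrac12e\cdot\Sigma e .
$$
Along $\mu=\mu^\alpha$ we have
$$
\d c_t=\big(\la\widehat L_{\mu_t}\chi,\mu_t\ra+\E[\alpha_t\cdot\BD\chi(X^\alpha_t)\,|\,\cG]\big)\d t+e_t\cdot\sigma^0(\mu_t)\,\d W^0_t .
$$
It\^o's formula gives $J(\alpha)=G(\mu_0)+\frac12\E\int_0^T|\alpha_t-\phi^{\mu_t}(X^\alpha_t)|^2\d t$, so the feedback $\phi^\mu$ is optimal. Along the optimal flow, and for $Y=Y^{\beta,\mu}$, the process $\delta G(\mu_t)(Y_t)=c_t\chi(Y_t)$ has drift
$$
\chi(Y)\,\la\widehat L_\mu\chi-c|\BD\chi|^2,\mu\ra+c\,(\widehat L_\mu\chi+\beta\cdot\BD\chi)(Y)+\nabla\chi(Y)\cdot\Sigma e .
$$
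Adding $\frac12|\beta|^2+\delta F(\mu)(Y)$ leaves $\frac12|\beta-\phi^\mu(Y)|^2-\rho^\mu(Y)$, where
$$
\rho^\mu(y):=c\,K_\mu\chi(y)+\tfrac12\,\delta\Sigma(\mu)(y):\big(c\,\la\nabla^2\chi,\mu\ra+e\otimes e\big).
$$
Therefore Lemma \ref{lem:id} applies with $\Xi=\cP$, $j_t=\mu_t$ and $q^\mu=\tau(\cdot,\cdot\,;\mu,\phi^\mu)-\rho^\mu$. Whenever $\la\chi,\mu\ra=0$, it shows that
$$
y\mapsto\tau(y,0;\mu,0)-\tfrac12\,e\cdot\delta\Sigma(\mu)(y)\,e
$$
is constant. Comparing with $\chi=0$, we see that $e\cdot\delta\Sigma(\mu)(y)\,e$ is constant. If $\mu$ has finite support, then $e$ can be any vector in $\R^n$. Hence $\delta\Sigma(\mu)$ is constant for these $\mu$, and by density for all $\mu$.
\end{proof}

\section{Examples}\label{sec:ex}

The examples have no jumps, and $\sigma^0$ is a fixed matrix.

\subsection{Endogenous Volatility}

Let $B$ be the identity, and let both $b$ and $\sigma$ depend on the law. Condition (iii) of Theorem \ref{thm:main} holds for
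$$
\tau(y;\mu,\phi)=-\int\Big(\delta b(x,\mu)(y)\cdot\phi(x)+\tfrac12\,\delta A(x,\mu)(y):\nabla\phi(x)\Big)\mu(\d x).
$$
An agent who raises the volatility of the others is charged according to the slope of their feedback. If $A$ does depend on $\mu$, then by Theorem \ref{thm:wass} no Wasserstein continuous cost can replace this one.

\subsection{Vehicles Pushed Sideways}

Let $x=(z,\psi)\in\T^2\times\T$ be a position and a heading. Put $\mathbf e=(\cos\psi,\sin\psi)$ and $\mathbf e^\perp=(-\sin\psi,\cos\psi)$. An agent controls her speed and her turning rate, so $B_1=\mathbf e\cdot\nabla_z$ and $B_2=\partial_\psi$. Let $\sigma$ be fixed, and let the crowd push her sideways with drift $c(x,\mu)\,\mathbf e^\perp$. No control can cancel this push. However, $[B_2,B_1]=\mathbf e^\perp\cdot\nabla_z$, so Corollary \ref{cor} applies, with the tax
$$
\tau(y;\mu,\phi)=\int\delta c(x,\mu)(y)\,(B_1\phi_2-B_2\phi_1)(x)\,\mu(\d x).
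$$

\subsection{Alignment and Congestion}

Suppose now that only the heading is controlled and that there is no common noise:
$$
\d\psi_t=\big(\alpha_t+b'(X_t,\mu_t)\big)\d t+\sigma'(X_t,\mu_t)\,\d W'_t,\qquad\d z_t=s(z_t,\mu_t)\,\mathbf e(\psi_t)\,\d t+\varsigma\,\d W''_t,
$$
with $\sigma',s,\varsigma>0$. Assumption \ref{asm:geo} holds with $x'=\psi$, $x''=z$ and $\Gamma=\frac12s^2I$. The alignment torque $b'$ and the angular noise $\sigma'$ may depend on the law arbitrarily. By Theorem \ref{thm:main}, a running cost alone implements the problem exactly when the speed $s$ does not depend on the law. By Theorem \ref{thm:term}, running and terminal taxes do so exactly when $s$ depends on $\mu$ only through the law of the positions.

\section{The Optimality System}\label{sec:opt}

This section proves Proposition \ref{prop}. It uses only Assumption \ref{asm:reg}. We write $\|\cdot\|_{l,p}$ for the norm of $L^p(\Omega;C^l(\T^n))$. All constants are uniform for bounded $T$.

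\subsection{The Linear Equation}

We remove the common noise by a translation, as in \cite{CDLL}. Fix a flow $\mu$, a field $h$ and terminal data $g$, and put $(\mathsf S_tu)(x)=u(x+Z_t)$. For each path of $W^0$, let $v$ solve
$$
-\partial_tv_t=\mathsf S_tL_{\mu_t}\mathsf S_t^{-1}v_t+\mathsf S_th_t,\qquad v_T=\mathsf S_Tg .
$$
Put $\hat u_t:=\mathsf S_t^{-1}v_t$, and define $u=\cU^\mu(h,g)$ by $u_t:=\E[\hat u_t\,|\,\cG_t]$. A progressive version is obtained by integrating out the increments of $W^0$ after time $t$.

The evolution operator of this equation, from time $s$ back to time $t$, is bounded on each $C^l$. It maps $C^l$ to $C^{l+1}$ with norm at most $C_l(s-t)^{-1/2}$. These are the standard Bernstein estimates, whose constants involve only the ellipticity and the space derivatives of the coefficients. The jump part is a bounded perturbation on each $C^l$. Hence $u$ is a field, and for $p\in\{2,\infty\}$,
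\begin{equation}\label{eq:smooth}
\|u_t\|_{l+1,p}\le\|\hat u_t\|_{l+1,p}\le C_l\|g\|_{l+1,p}+C_l\int_t^T(s-t)^{-1/2}\|h_s\|_{l,p}\,\d s .
\end{equation}

Let $Y=Y^{\beta,m}$, where $m$ is any flow. Then
\begin{equation}\label{eq:ito}
\E[g(Y_T)-u_0(X_0)]=\E\int_0^T\big((L_{m_t}-L_{\mu_t})u_t+\beta_t\cdot\BD u_t-h_t\big)(Y_t)\,\d t .
\end{equation}
Indeed, It\^o's formula for $v_t(Y_t-Z_t)$ in the filtration $(\mathcal F_t\vee\cG)$ gives this identity with $\hat u$ in place of $u$. All other quantities at time $t$ are $\mathcal F_t$-measurable, and the later increments of $W^0$ are independent of $\mathcal F_t$. So $\hat u_t$ can be replaced by $u_t$.

\subsection{Truncation}

For $R>0$, let $H(p)=\varphi(|p|)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''$ is a smooth function into $[0,1]$ that equals $1$ on $[0,R]$ and $0$ on $[R+1,\infty)$. Then $0\le\nabla^2H\le I$, $|\nabla H|\le R+1$, and all higher derivatives of $H$ are bounded. Moreover, $|\nabla H(p)|<R$ implies $|p|<R$.

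The convex conjugate $\ell$ of $H$ is $1$-strongly convex and bounded on its domain. It satisfies $\ell(a)\ge\frac12|a|^2$, with equality for $|a|\le R$. The function
\begin{equation}\label{eq:B}
\cB(a,p):=\ell(a)+a\cdot p+H(p)\ \ge\ \tfrac12|a+\nabla H(p)|^2
\end{equation}
vanishes at $a=-\nabla H(p)$. We also allow $R=\infty$, in which case $H=\ell=\frac12|\cdot|^2$.

An \emph{$H$-value field} for $(\mu,r,g)$ is a field with $u=\cU^\mu(r-H(\BD u),g)$. A \emph{value field} is the case $R=\infty$. By \eqref{eq:ito}, for $Y=Y^{\beta,m}$ with $\ell(\beta)$ bounded,
\begin{equation}\label{eq:ver2}
\E\Big[\int_0^T\!\big(\ell(\beta_t)+r_t(Y_t)\big)\d t+g(Y_T)\Big]=\E\,u_0(X_0)+\E\int_0^T\!\Big(\cB(\beta_t,\BD u_t(Y_t))+(L_{m_t}-L_{\mu_t})u_t(Y_t)\Big)\d t .
\end{equation}
For $R=\infty$ and $m=\mu$, this is \eqref{eq:ver}.

\begin{Lem}\label{lem:ex}
Let $R<\infty$, $\iota\in\{0,1\}$, and let $r^0$ be a field. There is a unique $H$-value field $u$ for $(\mu,r^0+\iota K_\mu u,g)$. Given bounds on $r^0$ and $g$, its $C^l$ bounds do not depend on $\mu$. If $r^0=\delta F(\mu)$ and $g$ is fixed, the solutions for two flows satisfy
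$$
\sup_t\|u^\mu_t-u^m_t\|_{2,2}\le C\sup_t\|\mathbf d(\mu_t,m_t)\|_{L^2}.
$$
\end{Lem}

\begin{proof}
Put $h(u)=r^0+\iota K_\mu u-H(\BD u)$. We have $\|K_\mu u\|_{C^l}\le C_l\|u\|_{C^2}$, and $\nabla H$ is bounded. Hence
$$
\|h(u)\|_{C^1}\le C(1+\|u\|_{C^2}),\qquad\|h(u)\|_{C^l}\le C_l\|u\|_{C^{l+1}}+C_l(1+\|u\|_{C^l})^l,\quad l\ge2 .
$$
Use \eqref{eq:smooth} with $p=\infty$ and the weight $e^{-\gamma(T-t)}$. The integral operator there has norm $O(\gamma^{-1/2})$. Therefore the Picard iterates of $u\mapsto\cU^\mu(h(u),g)$ are bounded in $C^2$, and by induction in every $C^l$. On bounded sets, $h$ is Lipschitz from $C^2$ to $C^1$. For large $\gamma$ the iteration is thus a contraction in $C^2$, which gives existence and uniqueness.

For two flows, the difference of the pathwise solutions solves the linear equation for $\mu$ with zero terminal data. Its source is the difference of the two functions $h$, plus $(L_\mu-L_m)\hat u^m$. The $C^1$ norm of this source is at most $C(\|u^\mu-u^m\|_{C^2}+\mathbf d(\mu,m))$. We conclude by \eqref{eq:smooth} with $p=2$ and the same weight.
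\end{proof}

Let $J_\ell$ be the cost \eqref{eq:J} with $\ell$ in place of $\frac12|\cdot|^2$.

\begin{Lem}\label{lem:exp}
Let $R\le\infty$ and $\mu=\mu^\alpha$. Let $u$ be an $H$-value field for $(\mu,r,\delta G(\mu_T))$ such that $r-\delta F(\mu)-K_\mu u$ is constant. There are $c$ and $C$ such that, for all controls $\beta$ with $\ell(\beta)$ bounded,
$$
\Big|J_\ell(\beta)-c-\E\int_0^T\cB(\beta_t,\BD u_t(X^\beta_t))\,\d t\Big|\le C\sup_t\|X^\beta_t-X^\alpha_t\|^2_{L^2}.
$$
The constant $C$ depends on $u$ only through its $C^l$ bounds.
\end{Lem}

\begin{proof}
Use \eqref{eq:ver2} with $m=\mu^\beta$ and condition on $\cG$. This gives
$$
J_\ell(\beta)=\E\,u_0(X_0)+\E\int_0^T\big(\cB(\beta_t,\BD u_t(X^\beta_t))+\Phi_t(m_t)\big)\d t+\E\,\Psi(m_T),
$$
where
$$
\Phi_t(m)=F(m)+\la(L_m-L_{\mu_t})u_t-r_t,m\ra,\qquad\Psi(m)=G(m)-\la\delta G(\mu_T),m\ra .
$$
The derivatives $\delta\Phi_t(\mu_t)=\delta F(\mu_t)+K_{\mu_t}u_t-r_t$ and $\delta\Psi(\mu_T)$ are constant. Hence $\Phi_t(m_t)-\Phi_t(\mu_t)$ and $\Psi(m_T)-\Psi(\mu_T)$ are $O(\mathbf d^2)$, uniformly in $(t,\omega)$. The first inequality of \eqref{eq:stab} completes the proof.
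\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\emph{(a)} Let $\alpha$ be a minimizer, $\mu=\mu^\alpha$ and $\sup|\alpha|<R<\infty$. Since $J_\ell\ge J$ with equality at $\alpha$, the control $\alpha$ also minimizes $J_\ell$. Take $u$ from Lemma \ref{lem:ex} with $\iota=1$, $r^0=\delta F(\mu)$ and $g=\delta G(\mu_T)$. For $\gamma>0$ and small $\eps>0$, put
$$
p_t=\BD u_t(X^\alpha_t),\qquad\xi_t=\alpha_t+\nabla H(p_t),\qquad z_t=\|\xi_t\|_{L^2},\qquad\beta_t=\alpha_t-\eps e^{\gamma t}\xi_t .
$$
Then $\beta_t$ is a convex combination of $\alpha_t$ and $-\nabla H(p_t)$. By convexity of $\cB$ in $a$, by \eqref{eq:B}, and since $\nabla^2H\le I$, every $p'$ satisfies
$$
\cB(\beta_t,p')\le\cB(\alpha_t,p_t)-\tfrac12\eps e^{\gamma t}|\xi_t|^2+|\xi_t|\,|p'-p_t|+\tfrac12|p'-p_t|^2 .
$$
Take $p'=\BD u_t(X^\beta_t)$. By \eqref{eq:stab}, both $\|X^\beta_t-X^\alpha_t\|_{L^2}$ and $\|p'-p_t\|_{L^2}$ are at most $C\eps\int_0^te^{\gamma s}z_s\,\d s$, with $C$ independent of $\gamma$. We apply Lemma \ref{lem:exp} to $J_\ell(\beta)-J_\ell(\alpha)\ge0$, divide by $\eps$, and let $\eps\to0$. With Young's convolution inequality, this gives
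$$
\frac12\int_0^Te^{\gamma t}z_t^2\,\d t\le C\int_0^T\!\!\int_0^te^{\gamma s}z_sz_t\,\d s\,\d t\le\frac{2C}\gamma\int_0^Te^{\gamma t}z_t^2\,\d t .
$$
For large $\gamma$ we get $\xi=0$. Full support of $\mu_t$ now yields $|\nabla H(\BD u_t)|<R$ on $\T^n$ for almost every $(t,\omega)$. So the truncation is inactive, $u$ is a value field, and $\alpha_t=-\BD u_t(X^\alpha_t)$.

\emph{(b)} Apply Lemma \ref{lem:exp} with $R=\infty$. The term $\cB$ is nonnegative and vanishes for $\beta=\alpha$. By \eqref{eq:stab} with $\phi_t\equiv\alpha_t$, the error is at most $C\|\beta-\alpha\|_2^2$.

\emph{(c)} Let $R=\|\BD w\|_\infty+1$. For a control with $|\alpha|\le R+1$, let $u^\alpha$ be given by Lemma \ref{lem:ex} with $\mu=\mu^\alpha$, $\iota=1$, $r^0=\delta F(\mu)$ and $g=w$. Define
$$
\Theta(\alpha)_t:=-\nabla H\big(\BD u^\alpha_t(X^\alpha_t)\big).
$$
Then $|\Theta(\alpha)|\le R+1$, and Lemma \ref{lem:ex} and \eqref{eq:stab} give $\|\Theta(\alpha)-\Theta(\beta)\|_2\le CT\|\alpha-\beta\|_2$. For small $T$, let $\alpha$ be the fixed point and $u=u^\alpha$.

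The pathwise equation gives $\hat u_t=w(\cdot+Z_T-Z_t)+O(T)$ in every $C^l$. Taking conditional expectations yields $\|u_t-w\|_{C^l}\le C_l\sqrt T$. For small $T$ the truncation is therefore inactive, and $\alpha$ is extremal. For any control $\beta$, put $\xi_t=\beta_t+\BD u_t(X^\beta_t)$. Lemma \ref{lem:exp} with $R=\infty$, and \eqref{eq:stab} with $\phi=-\BD u$, give
$$
J(\beta)-J(\alpha)\ge(\tfrac12-CT)\,\|\xi\|_2^2 .
$$
Thus $\alpha$ is a minimizer for small $T$.

\emph{(d)} Let $\sup|\phi|<R<\infty$, and take $u$ from Lemma \ref{lem:ex} with $\iota=0$ and $r^0=r$. As in (a), $\phi$ also minimizes the left side of \eqref{eq:ver2} with $m=\mu$. The feedback $-\nabla H(\BD u)$ makes $\cB$ vanish, so $\cB$ must vanish along the state driven by $\phi$. By \eqref{eq:B} and full support, $\phi=-\nabla H(\BD u)$. Hence the truncation is inactive, $u$ is a value field, and $\phi=-\BD u$. \hfill$\Box$

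{\small
\begin{thebibliography}{99}
\bibitem{ACF} A. Amato, F. Cannerozzi, and G. Ferrari. On mean-field singular stochastic control problems. arXiv:2607.26808, 2026.
\bibitem{Ba} R. F. Bass. \emph{Diffusions and Elliptic Operators}. Springer, 1998.
\bibitem{BFY} A. Bensoussan, J. Frehse, and P. Yam. \emph{Mean Field Games and Mean Field Type Control Theory}. Springer, 2013.
\bibitem{BC} A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. \emph{NoDEA}, 25, 2018.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
\bibitem{CR} P. Cardaliaguet and C. Rainer. On the (in)efficiency of MFG equilibria. \emph{SIAM J. Control Optim.}, 57, 2019.
\bibitem{CDDL} R. Carmona, G. Dayanikli, F. Delarue, and M. Lauri\`ere. From Nash equilibrium to social optimum and vice versa: a mean field perspective. arXiv preprint, 2023.
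\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.
\bibitem{CL} M. Corless and G. Leitmann. Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems. \emph{IEEE Trans. Automat. Control}, 26, 1981.
\bibitem{Gr} P. J. Graber. Remarks on potential mean field games. arXiv:2405.15921, 2024.
\bibitem{HS} F. H\"ofer and H. M. Soner. Optimal control and potential games in the mean field. arXiv:2408.00733, 2024.
\bibitem{KL} B. Khesin and P. Lee. A nonholonomic Moser theorem and optimal transport. \emph{J. Symplectic Geom.}, 7, 2009.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.
\bibitem{LP} M. Lauri\`ere and O. Pironneau. Dynamic programming for mean-field type control. \emph{C. R. Math. Acad. Sci. Paris}, 352, 2014.
\bibitem{Sa} W. H. Sandholm. Evolutionary implementation and congestion pricing. \emph{Rev. Econom. Stud.}, 69, 2002.
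\end{thebibliography}}

\end{document}
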